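\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Conv}{Conv}
\newcommand{\EE}{\mathbb{E}}

\title{Deterministic Quasi-Polynomial Computation of Safe Kernel Points for Resilient Multi-Dimensional Consensus and Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we study the computation on which safe-kernel consensus algorithms rest. An agent holds $n\ge(d+1)F+1$ rational vectors in $\mathbb{R}^d$ and must find a point in the convex hull of every $n-F$ of them. At this threshold, the task is that of finding an exact centerpoint. A randomized polynomial-time algorithm was found recently, but the known deterministic algorithms take $n^{O(\min\{d,F\})}$ time. We give a deterministic algorithm whose running time is quasi-polynomial in $n$ and polynomial in the bit length, for all $d$ and $F$ and without general position assumptions. It also solves a more general problem, in which every group of $q$ agents supplies a vector and one adversary corrupts all of its groups. There it attains the optimal threshold $n\ge(d+1)F+q$, in quasi-polynomial time when $q$ is polylogarithmic in $n$. As a consequence, consensus on $((d+1)F+1)$-robust digraphs needs only deterministic quasi-polynomial computation per step, under $F$-local Byzantine attacks, denial-of-service (DoS) outages of bounded length and summable disturbances. An application to optimization with redundant groups is also given. The exponent is large, so these are complexity results and not practical methods.
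\end{abstract}

\section{Introduction}

Resilient consensus asks the benign agents of a network to agree on a value within the range of their initial states, although some agents send arbitrary data. For scalar states, it is enough to discard extreme values, and network robustness describes the digraphs on which this works \cite{leblanc}. For states in $\mathbb{R}^d$, the range is replaced by the convex hull. An agent that may have $F$ adversarial in-neighbors then looks for a point in the convex hull of every $n-F$ of its $n$ received vectors. The set of such points is the \emph{safe kernel}. It is nonempty for all inputs exactly when $n\ge(d+1)F+1$.

Safe kernel points are the basic step of Byzantine vector consensus on complete networks \cite{vg,mh} and on incomplete ones \cite{vaidya,yan}. They are also used for resilient distributed optimization \cite{zhu}. Chen, Wen and Li \cite{chen} combine the ``auxiliary point'' method of \cite{yan} with a policy that holds the last received state during DoS attacks. Their agents compute $2d$ safe kernel points at every sampling instant, each from exactly $(d+1)F+1$ vectors. The linear program given for this step in \cite{yan} has one block for each of the $\binom nF$ possible sets of adversaries.

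At the threshold, a safe kernel point is a centerpoint \cite{abbas}: every closed halfspace containing it contains at least $n/(d+1)$ inputs. The least number of inputs in such a halfspace is called the depth of the point. Randomized polynomial-time algorithms reach depth of order $n/d^2$ \cite{clarkson,hj}. Deterministic quasi-polynomial algorithms reach order $n/d^2$ or $n/d^3$ \cite{ms,mw,hz}. Depth of order $n/d$ was approached in \cite{cher,dp} and reached in \cite{forster}. Very recently, \cite{tverberg} computed exact Tverberg partitions, and hence exact centerpoints, in randomized polynomial time.

Two difficulties remain. 1) To the best of our knowledge, no deterministic algorithm for the exact problem improves on the bound $n^{O(\min\{d,F\})}$. This matters for agreement, since the protocol of \cite{vg} has all benign agents compute the \emph{same} point from the same data. Moreover, one cannot simply test candidates, because testing a centerpoint is coNP-complete (see \cite{ms}). 2) In optimization, a useful estimate may need the costs of several agents, and then one adversary corrupts many estimates. The corresponding kernel is nonempty by Helly's theorem, but a Tverberg partition need not exist (Section~\ref{sec:ex}).

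The contributions of this paper are the following.
\begin{itemize}
\item We compute a safe kernel point of $n\ge(d+1)F+1$ rational vectors deterministically, in $2^{(\log n)^{O(1)}}$ times a polynomial in the bit length. This gives exact centerpoints, and exact synchronous Byzantine vector consensus with optimal resilience on complete networks, in deterministic quasi-polynomial time.
\item The same algorithm handles vectors indexed by groups of $q$ agents, at the optimal threshold $(d+1)F+q$ and with $\log n$ replaced by $q+\log n$. For $q\ge2$ and unrestricted $d$ and $F$, we know of no earlier quasi-polynomial algorithm, even a randomized one.
\item We apply the algorithm to consensus and optimization on $((d+1)F+1)$-robust digraphs, under $F$-local attacks, bounded DoS outages and summable disturbances.
\end{itemize}
Our bound is not polynomial, and for $q=1$ the randomized algorithm of \cite{tverberg} is faster.

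The approach never tests a candidate point. It constructs a point with the property that any set of adversaries for which the point is unsafe can be partly predicted, and then repeats with the better prediction. Several standard techniques are used: Radon points \cite{clarkson}, the ellipsoid method run on an infeasible system \cite{gls,pr}, and the local-ratio method \cite{be}. The prediction step is in the spirit of direct-product decoding \cite{ijkw}, and the measure of progress is in the spirit of weak regularity \cite{fk}. The main new ingredients are Lemmas~\ref{lem:exist} and~\ref{lem:predict}.

Section II collects the tools, and Section III states the problems. Section IV presents and analyzes the safe kernel algorithm. Section V treats consensus and optimization. Section VI gives examples, and Section VII concludes.

\section{Preliminaries}

We write $[n]=\{1,\dots,n\}$ and $D=d+1$. Time is measured in bit operations.

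\subsection{Graph theory}
The $N\ge2$ agents are the vertices of a digraph, and $\mathcal N_i^{in}$ is the set of in-neighbors of agent $i$.

\begin{definition}[\cite{leblanc}]
A digraph is $r$-robust if, of any two disjoint nonempty vertex sets, at least one contains a vertex with $r$ or more in-neighbors outside that set.
\end{definition}

For $r\ge2$, taking a vertex and its complement shows that every in-degree is at least $r$.

\subsection{Convexity and linear programming}
By Helly's theorem, finitely many convex sets in $\mathbb R^d$ have a common point if any $D$ of them do. By Carath\'eodory's theorem, a point in a convex hull is a convex combination of at most $D$ of the generating points. From $d+2$ rational points, linear algebra gives a \emph{Radon point}, which lies in every convex set containing all but one of them.

Linear programs can be solved exactly in polynomial time. If polytopes in $\mathbb R^d$ have vertices of encoding length at most $B$, then the vertices of their intersection have length polynomial in $d$ and $B$ \cite{gls}.

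\begin{lemma}[see \cite{gls,pr}]\label{lem:ell}
Suppose that an oracle returns, for every $a\in\mathbb Q^p$, a vector $u\in\mathbb Q^p$ of encoding length at most $B$ with $a\cdot u\le0$. Then a convex combination of returned vectors that equals $0$ can be found with time and number of calls polynomial in $p$ and $B$.
\end{lemma}
\begin{proof}
Run the central-cut ellipsoid method from a ball containing $[-1,1]^p$. At center $a$, stop if $u=0$, and otherwise keep $\{a':a'\cdot u\ge a\cdot u\}$. Every $a'$ in the cube with $a'\cdot u>0$ for all returned $u$ is kept. If $0$ is not in the convex hull of the returned vectors, these $a'$ have volume at least $2^{-\mathrm{poly}(p,B)}$. This is impossible after polynomially many steps. A linear program then finds the combination.
\end{proof}

We also need a point of moderate depth. Results of this kind are known \cite{ms,forster}, and we include a short proof of the form we use.

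\begin{lemma}\label{lem:deep}
Given $c_1,\dots,c_J\in\mathbb Q^d$, one can compute in deterministic polynomial time a point $c$ such that every closed convex set that misses $c$ misses more than $J/(2D)$ of the $c_k$.
\end{lemma}
\begin{proof}
Put $y_k=(c_k,1)$. Consider the linear system
\[
\lambda_iy_i=\sum_jz_{ij}y_j,\qquad |z_{ij}|\le \frac DJ\lambda_j,
\]
where $\lambda$ is a probability vector. By separation, suitable $z_{ij}$ exist if and only if, for all $i$ and all $w\in\mathbb R^D$,
\begin{equation}\label{eq:sens}
\lambda_i\,w\cdot y_i\le\frac DJ\sum_j\lambda_j|w\cdot y_j|.
\end{equation}
Suppose that no $\lambda$ works. Sum the differences of the two sides of \eqref{eq:sens} over $i$, using a separate vector $w^i$ in the unit ball for each $i$. The sum is linear in $\lambda$ and concave in $(w^i)$. The minimax theorem gives vectors with
\[
w^j\cdot y_j>\frac DJ\sum_i|w^i\cdot y_j|\quad\text{for all }j.
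\]
The matrix with entries $(w^i\cdot y_j)/(w^j\cdot y_j)$ has trace $J$ and rank at most $D$. Its absolute column sums, and hence the moduli of its eigenvalues, are less than $J/D$. This is a contradiction.

Solve the system and put $c=\sum_k\lambda_kc_k$. Given a closed convex set missing $c$, take an affine function that is positive at $c$ and nonpositive on the set. Let $a_k$ be $\lambda_k$ times its value at $c_k$. Since $\sum_ka_k>0$, the positive $a_k$ sum to more than $\frac12\sum_k|a_k|$. By \eqref{eq:sens}, there are more than $J/(2D)$ of them.
\end{proof}

\subsection{Limited independence}
The values of a uniformly random polynomial of degree less than $t$ over a field of size $2^w$ are $t$-wise independent and uniform. So are their leading bits. The next lemma follows from the inequality
\[
\Pr[|X-\mu|\ge A]\le8\big((t\mu+t^2)/A^2\big)^{t/2}
\]
of \cite{br}, with $A=2\sqrt{t\mu+t^2}$.

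\begin{lemma}\label{lem:tail}
Let $t\ge4$ be even, and let $X$ be a sum of $t$-wise independent variables in $[0,1]$ with $\EE X=\mu$. For $0<\xi\le1$,
\[
\Pr\big[|X-\mu|>\xi\mu+3t/\xi\big]\le2^{3-t}.
\]
\end{lemma}

\section{Problem formulation}

\subsection{Safe kernel problem}
Let $d,F,q\ge1$. A point $x_e\in\mathbb Q^d$ of encoding length at most $B$ is given for every $q$-element set $e\subseteq[n]$. For $K\subseteq[n]$, put
\[
H(K)=\Conv\{x_e:e\subseteq K\}.
\]
This set increases with $K$, and it is nonempty when $|K|\ge q$.

\begin{definition}
The safe kernel is
\[
\Psi=\bigcap_{|S|=F}H([n]\setminus S).
\]
A set $S$ of size $F$ \emph{defeats} a point $c$ if $c\notin H([n]\setminus S)$.
\end{definition}

The problem is to compute a point of $\Psi$ when $n\ge DF+q$. The case $q=1$ is the safe kernel of \cite{yan,chen}.

\subsection{Agent-based and DoS attacks}
As in \cite{chen}, an agent $i$ in the benign set $\mathcal B$ obeys
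\[
x_i(k+1)=x_i(k)+u_i(k)+\varepsilon_i(k),
\]
where $u_i$ is the control input. The other agents may send arbitrary, and different, messages to their out-neighbors.

\begin{assumption}\label{as:dist}
$\sum_k\|\varepsilon_i(k)\|<\infty$ for every $i\in\mathcal B$.
\end{assumption}
\begin{assumption}\label{as:local}
The attack is $F$-local: each benign agent has at most $F$ adversarial in-neighbors.
\end{assumption}
\begin{assumption}\label{as:dos}
Each link between benign agents delivers the current message at least once in any $\Delta$ consecutive sampling instants.
\end{assumption}

\begin{remark}
Assumption~\ref{as:dos} is stated for sampling instants. A bound on the total jamming time alone would allow short pulses to block every sample.
\end{remark}

\subsection{Resilient consensus problem}
The benign states must converge to a common point (\emph{consensus}). They must also stay within distance $\delta$ of the convex hull of the benign initial states (\emph{$\delta$-validity}).

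\section{A deterministic safe kernel algorithm}

\subsection{Algorithm design}
Discarding indices can only shrink $\Psi$, so we assume $n=DF+q$. Set
\[
\ell=q+\lceil\log_2n\rceil,\quad t=C\ell,\quad \eta=2^{-t^3},\quad\kappa=t^5 .
\]
Let $m$ be the least power of two with $m\ge600\kappa^2$, and let $v_0=3tm$. Here $C$ is an even absolute constant, large enough for the finitely many estimates below. In particular, $2^t$ exceeds each fixed polynomial in $n$ and $t$ that occurs.

If $F<v_0$, one linear program over all $\binom nF$ hulls solves the problem within the claimed time. We therefore assume $F\ge v_0$ and put $L=\lfloor\log_2(F/\kappa)\rfloor$, so that $1\le L\le\ell$.

Partial knowledge of the adversaries is recorded as follows.

\begin{definition}
A \emph{profile} $\tau$ is a partition of $[n]$ into classes $P$, with integers $0\le n_P\le|P|$ that sum to $F$. A set $S$ \emph{fits} $\tau$ if $|S\cap P|=n_P$ for every class.
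\end{definition}

For $j\in P$, put $\pi_j=n_P/|P|$ and $p_j=\min\{\pi_j,1-\pi_j\}$. Let $T=\{j:\pi_j>1/2\}$. Let $Y$ be the random set that contains each $j$ independently with probability $\pi_j$. The \emph{variance} and \emph{entropy} of $\tau$ are
\begin{gather*}
v=\sum_j\pi_j(1-\pi_j),\\
h=-\sum_j\big[\pi_j\ln\pi_j+(1-\pi_j)\ln(1-\pi_j)\big].
\end{gather*}
Each nonzero $p_j$ is at least $1/n$, so the $j$th entropy term is at most $p_j(1+\ln n)$. For every $S$ that fits $\tau$, we obtain
\begin{equation}\label{eq:prof}
|S\triangle T|=\sum_jp_j\le2v,\quad v\le F,\quad v\le h\le2\ell v.
\end{equation}
Moreover, $p_j\ge1/n$ for all $j\in S\triangle T$.

A profile is \emph{exact} if $v=0$, in which case one set fits it. It is \emph{large} if $v\ge v_0$. Whenever a profile with $0<v<v_0$ is created, we replace it by the exact profiles of the sets that fit it. There are at most $(n+1)^{2v_0}$ of these by \eqref{eq:prof}. Thus only exact and large profiles occur.

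An exact profile has \emph{level} $0$ and \emph{rank} $0$. A large profile has level $i=\lfloor\log_2(v/\kappa)\rfloor\in[L]$, so that
\begin{equation}\label{eq:level}
\kappa\le2^{-i}v<2\kappa,
\end{equation}
and rank $\lceil128\kappa^2\ell\ln h\rceil\ge1$. All ranks are $O(\ell^{12})$.

We next define nested samples of $[n]$. A \emph{seed} $s$ consists of a map $g:[n]\to[m]$ and maps $\sigma_{i,b}:[n]\to\{0,1\}$ for $i\in[L]$ and $b\in[m]$. Each map is specified by its own polynomial, as in Section II-C. The set $\Omega$ of seeds satisfies $2^t\le|\Omega|\le2^{O(\ell^{13})}$. Write $\sigma_i=(\sigma_{i,b})_b$ and
\[
R_i(s)=\{j:\sigma_{1,g(j)}(j)=\dots=\sigma_{i,g(j)}(j)=1\},
\]
with $R_0=[n]$. For a uniform seed, even given $g$, the events $j\in R_i$ are $t$-wise independent and have probability $2^{-i}$. The algorithm enumerates all seeds and makes no random choice.

For a large profile $\tau$ of level $i$, define
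\[
\Gamma_\tau(s,\epsilon)=\big\{c\in H([n]):\Pr_Y[c\notin H(R_i(s)\setminus Y)]\le\epsilon\big\}.
\]
The profile has a \emph{pool} $\Omega_\tau$, which initially consists of the seeds with $\sum_{j\in R_i(s)}p_j\le9\kappa$. Put
\[
C_\tau=\Conv\bigcup_{s\in\Omega_\tau}\Gamma_\tau(s,\eta).
\]
For the exact profile of a set $S$, put $C_\tau=H([n]\setminus S)$.

\begin{algorithm}[ht]
\caption{One round on a set $\mathcal T$ of profiles}\label{alg:round}
\begin{algorithmic}[1]
\STATE Initialize the pools, and put $J=\lfloor|\Omega|/(8D^2)\rfloor$.
\STATE For $k=1,\dots,J$, find a point $c_k$ such that (i) $c_k\in C_\tau$ for every exact $\tau$, and (ii) for every large $\tau$, $c_k$ is a convex combination of at most $D$ points, each in $\Gamma_\tau(s,(D+1)\eta)$ for some $s\in\Omega_\tau$ (Lemma~\ref{lem:find}). Attach each of these points to its pair $(\tau,s)$, and delete those seeds from $\Omega_\tau$ before the next $k$.
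\STATE Compute $c$ from $c_1,\dots,c_J$ by Lemma~\ref{lem:deep}.
\STATE For each large $\tau$, compute a list of profiles from its attached points (Lemmas~\ref{lem:predict} and~\ref{lem:entropy}). Exact profiles get empty lists. Return $c$ and the lists.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{The procedure $\mathrm{Safe}_k(\mathcal T)$}\label{alg:safe}
\begin{algorithmic}[1]
\STATE If $k=0$, return the output of Algorithm~\ref{alg:round}.
\STATE For $r=1,\dots,d+2$, call $\mathrm{Safe}_{k-1}(\mathcal T_r)$. Here $\mathcal T_r$ consists of $\mathcal T$ and the lists that calls $1,\dots,r-1$ returned for members of $\mathcal T$.
\STATE Return a Radon point of the $d+2$ points obtained. The list of $\tau\in\mathcal T$ is the union, over $r<r'$, of the lists from call $r'$ of the members of the list of $\tau$ from call $r$.
\end{algorithmic}
\end{algorithm}

We start from the profile with a single class. We run $\mathrm{Safe}_K$, where $2^K=O(\ell^{12})$ exceeds every rank.

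\begin{remark}
There is no slack in $n=DF+q$, because $D$ sets of size $F$ can cover all but $q$ indices. Independent random sets, however, overlap in proportion to their variance. This overlap pays for sampling at rate about $\kappa/v$. In such a sample, a profile leaves only quasi-polynomially many likely sets of adversaries, and these can be enumerated.
\end{remark}

\subsection{Performance analysis}
By \eqref{eq:prof}, \eqref{eq:level} and Lemma~\ref{lem:tail}, a pool initially misses at most a fraction $2^{3-t}$ of $\Omega$. At most $JD$ seeds are deleted from it. Hence, at all times,
\begin{equation}\label{eq:pool}
|\Omega\setminus\Omega_\tau|\le|\Omega|/(4D).
\end{equation}

We first quantify the overlap. Given vectors $k^1,\dots,k^D\in[0,1]^n$, put
\[
w_{j,0}=\prod_{b}k^b_j,\qquad w_{j,a}=(1-k^a_j)\prod_{b\ne a}k^b_j\quad(a\in[D]).
\]
For $R\subseteq[n]$ and $E\subseteq[D]$, put
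\[
W(E)=\sum_{j\in R}\ \sum_{a\in E\cup\{0\}}w_{j,a}.
\]
If $D$ independent sets miss $j$ with probabilities $k_j^a$, then $w_{j,0}$ is the probability that none contains $j$, and $w_{j,a}$ is the probability that only the $a$th does. So each $j$ contributes at most $1$ to $W(E)$.

\begin{lemma}\label{lem:overlap}
Let $\pi^1,\dots,\pi^D$ belong to profiles whose variances sum to $\bar v$. For $k^a=1-\pi^a$, $R=[n]$ and every $E$,
\[
W(E)\ge(\bar v+|E|F)/20 .
\]
\end{lemma}
\begin{proof}
Let $X$ be a sum of independent Bernoulli variables, and let $z$ be its variance. We claim that $\EE|X-1|\ge z/9$. If $z\ge2$, this follows from $\EE X\ge z$. If $z\le2$, take an independent copy $X'$. Then
\[
2\EE|X-1|\ge\Pr[X-X'\text{ is odd}]\ge\frac{1-e^{-4z}}2\ge\frac{2z}9 .
\]

Draw one random set from each profile, independently, and let $X_j$ count those containing $j$. Put $u_a=\sum_jw_{j,a}$ and $o=\sum_j\EE(X_j-1)_+$. Then $u_0-o=n-DF>0$ and $u_0+o\ge\bar v/9$. Hence $18W(E)\ge18u_0\ge\bar v$. Since $X_j\le2(X_j-1)$ when $X_j\ge2$, we also have
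\[
\sum_{a\in E}u_a\ge|E|F-2o\ge|E|F-2u_0 .
\]
Hence $2W(E)\ge|E|F$. Adding the two bounds proves the lemma.
\end{proof}

The next lemma shows that the sampled constraints of all levels can be met together. Its proof uses randomness only to establish existence.

\begin{lemma}\label{lem:exist}
If all pools satisfy \eqref{eq:pool}, then $\bigcap_{\tau\in\mathcal T}C_\tau\ne\emptyset$.
\end{lemma}
\begin{proof}
By Helly's theorem, it suffices to consider $D$ profiles, not necessarily distinct. Call their indices $a\in[D]$ \emph{slots}, and write $\pi^a$, $v_a$ and $C_a$ for their data. If all are exact, at least $q$ indices avoid the $D$ sets, and we are done. Otherwise, let $I\ge1$ be the largest level, and let $\bar v=\sum_av_a$. For $0\le i\le I$, put
\[
\Theta_i(E)=2^{-i}(\bar v+|E|F)\ \ge\ (1+|E|)\kappa .
\]

\emph{Bad seeds.} For a slot $a$ of level $i\ge1$, let
\[
G_a=\sum_{j\in R_i}\pi^a_j\sqrt{1-\pi^a_j},\qquad\lambda_i=5\cdot2^{(i-L)/2}.
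\]
By the Cauchy--Schwarz inequality, the mean of $G_a$ is at most $2^{-i}\sqrt{Fv_a}$, and this bound is at least $\kappa$. Also $v_a/F\le2^{i+1-L}$. By Lemma~\ref{lem:tail}, all but a fraction $2^{3-t}$ of the seeds satisfy
\begin{equation}\label{eq:G}
G_a\le3\cdot2^{-i}\sqrt{Fv_a}\le\lambda_i2^{-i}F .
\end{equation}
Call a seed \emph{bad} if, for some large slot, it violates \eqref{eq:G} or is outside the pool. By \eqref{eq:pool}, at most half of the seeds are bad.

\emph{Constants.} Put $\xi=1/(8\ell)$, $\alpha_0=1/20$, and
\[
\beta_i=(1-\xi)\alpha_{i-1},\qquad\alpha_i=(1-\xi)\beta_ie^{-\lambda_i/\beta_i}.
\]
Then $\alpha_i\ge\alpha_{i-1}-2\xi\alpha_0-\lambda_i$. Summing gives $\alpha_i\ge\alpha_0/2$ for $i\le L-22$. Each of the at most $22$ remaining steps satisfies $\alpha_i\ge\frac14\alpha_{i-1}e^{-10/\alpha_{i-1}}$. So all $\alpha_i$ are at least an absolute constant $\alpha_*>0$, which does not depend on $C$.

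\emph{States.} A state at stage $i$ consists of a seed prefix $(g,\sigma_1,\dots,\sigma_i)$, vectors $k^1,\dots,k^D$, and $D$ convex sets, each assigned to a slot. A slot may have several sets. It is \emph{missing} if it has none. The state is \emph{good} if the following conditions hold, where $W$ is taken over $R_i$.
\begin{enumerate}
\item[(a)] Given the prefix, the seed is bad with probability at most $\frac12(1-\xi)^{-i}$, a number less than $1$.
\item[(b)] A slot $a$ of level greater than $i$ has $k^a=1-\pi^a$, and it is missing or has the single set $C_a$. Every set assigned to a slot $a$ of level at most $i$ has the form $H(K)$ with $K\supseteq\{j\in R_i:k^a_j>0\}$.
\item[(c)] $W(E)\ge\alpha_i\Theta_i(E)$ for every $E$ that contains the missing slots.
\end{enumerate}
By Lemma~\ref{lem:overlap}, the sets $C_1,\dots,C_D$ and a suitable $g$ form a good state at stage $0$. We prove by downward induction on the stage that the sets of every good state have a common point.

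At stage $I$, let $E$ be the set of missing slots. By (c), at least $\alpha_*\kappa\ge q$ indices contribute to $W(E)$. Each has $k_j^a>0$ for all $a\notin E$. By (b), any $q$ of them give a point $x_e$ in all $D$ sets.

Now take a good state at stage $i-1$. Below, $E$ ranges over the sets containing its missing slots.

\emph{Halving.} Given the prefix, $\sigma_i$ keeps the elements of $R_{i-1}$ with probability $1/2$, $t$-wise independently. Apply Lemma~\ref{lem:tail} to the $D+1$ sums $\sum_jw_{j,a}$. With probability at least $1-\xi$, all $a\in\{0,\dots,D\}$ satisfy
\[
\sum_{j\in R_i}w_{j,a}\ge\frac{1-\xi/2}{2}\sum_{j\in R_{i-1}}w_{j,a}-\frac{6t}\xi .
\]
Among these $\sigma_i$, fix one that minimizes the conditional probability of a bad seed. Then (a) holds at stage $i$. Since $\xi\alpha_*\kappa/2\ge6t/\xi$, summing over $a\in E\cup\{0\}$ gives
\begin{equation}\label{eq:half}
W(E)\ge\beta_i\Theta_i(E)
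\end{equation}
on $R_i$, for all $E$ at once.

Let $\mathcal A$ be the set of slots of level $i$ that are not missing. If $\mathcal A$ is empty, we have a good state at stage $i$ with the same sets, and we are done. Assume otherwise.

\emph{Drawing constraints.} For each $a\in\mathcal A$, draw $Q=2^t/\eta$ independent sets $Y$ from $\pi^a$. Replace $C_a$ by the $Q$ sets $H(R_i\setminus Y)$. We show that two properties hold together with positive probability.

The first is that, for every $a\in\mathcal A$, every point $c$ in all $Q$ sets satisfies
\begin{equation}\label{eq:net}
\Pr_{Y\sim\pi^a}[c\notin H(R_i\setminus Y)]\le\eta .
\end{equation}
The input points span at most $2^{nD}$ simplices, each described by the signs of $D$ affine functions. These functions have $2^{O(n^3)}$ sign patterns on $\mathbb R^d$, and the pattern of $c$ determines which sets $H(K)$ contain it. So the first property fails with probability at most $D2^{O(n^3)}e^{-\eta Q}<1/2$.

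For the second property, fix $E$ and a selection of the draws. Suppose that it has $\nu_a$ draws from slot $a$, and that
\begin{equation}\label{eq:extra}
\sum_a(\nu_a-1)_+\le|E| .
\end{equation}
When $\nu_a\ge1$, replace $k^a$ by the indicator of the indices that avoid all selected draws of slot $a$. Let $W'$ be the new value of $W(E)$. It is a sum over $j$ of independent terms in $[0,1]$. By multilinearity, its mean is obtained by putting $k^a=(1-\pi^a)^{\nu_a}$ for those slots. Therefore
\[
\EE W'\ge\sum_{j\in R_i}\sum_{a\in E\cup\{0\}}w_{j,a}\prod_{b\ne a}(1-\pi^b_j)^{(\nu_b-1)_+}.
\]
For $b\in\mathcal A$ we have $\sum_{a\ne b}w_{j,a}\le1-\pi_j^b$. Also, $(1-x)\ln\frac1{1-x}\le x\sqrt{1-x}$ on $[0,1)$. Jensen's inequality over the pairs with $w_{j,a}>0$, together with \eqref{eq:G}, \eqref{eq:half} and \eqref{eq:extra}, gives
\begin{align*}
\EE W'&\ge W(E)\exp\Big(-\sum_b\frac{(\nu_b-1)_+G_b}{W(E)}\Big)\\
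&\ge\beta_ie^{-\lambda_i/\beta_i}\Theta_i(E).
\end{align*}
Let $r=|E|$. By \eqref{eq:level}, $\Theta_i(E)\ge(|\mathcal A|+r)\kappa$. Chernoff's bound yields
\[
\Pr[W'<\alpha_i\Theta_i(E)]\le e^{-\xi^2\alpha_*\kappa(|\mathcal A|+r)/2}.
\]
For a given $r$, there are at most $D^r(DQ+1)^{|\mathcal A|+r}$ choices of $E$ and of the selection. For large $C$,
\[
\xi^2\alpha_*\kappa/2=\alpha_*C^2t^3/128\ge\ln\big(8D(DQ+1)\big).
\]
The union bound is thus at most $\sum_{r\ge0}8^{-1-r}<1/2$. So we can fix draws that satisfy \eqref{eq:net} and have the second property: $W'\ge\alpha_i\Theta_i(E)$ for all $E$ and all selections obeying \eqref{eq:extra}.

\emph{Applying Helly's theorem.} Choose any $D$ members of the enlarged family of sets, and update the vectors $k^a$ according to the chosen draws. Slots that were missing remain missing. There are $D$ sets and $D$ slots, so $\sum_a(\nu_a-1)_+$ is at most the number of slots now missing. Hence \eqref{eq:extra} holds for every $E$ containing those slots, and the chosen sets form a good state at stage $i$. By induction they intersect.

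Helly's theorem now gives a point $c$ in the whole enlarged family. By (a), the prefix extends to a seed that is not bad. This seed lies in the pool of every large slot, so \eqref{eq:net} gives $c\in C_a$ for all $a\in\mathcal A$. Thus $c$ lies in all sets of the original state.
\end{proof}

\begin{lemma}\label{lem:find}
Step 2 of Algorithm~\ref{alg:round} can be carried out in time polynomial in $|\mathcal T|$, $B$ and $2^{\ell^{13}}$.
\end{lemma}
\begin{proof}
Fix a large $\tau$ of level $i$, a seed $s\in\Omega_\tau$ and a vector $w\in\mathbb Q^d$. Write $R=R_i(s)$. We give a procedure that can only output points of $\Gamma_\tau(s,(D+1)\eta)$. If $c^*\in\Gamma_\tau(s,\eta)$, it does output a point $c$, and $w\cdot c\le w\cdot c^*$.

Call $y\subseteq R$ \emph{typical} if $|y\triangle(T\cap R)|\le54\kappa$. There are at most $(n+1)^{54\kappa}$ typical sets. Since $\sum_{j\in R}p_j\le9\kappa$, Chernoff's bound shows that $Y\cap R$ is atypical with probability at most $2^{-54\kappa}\le\eta$. Give each typical $y$ the weight $\Pr[Y\cap R=y]$, and repeat the following steps.
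\begin{enumerate}
\item Minimize $w\cdot x$ over the intersection of $H([n])$ with all $H(R\setminus y)$ of positive weight. Record an optimal vertex if there is one. Otherwise the minimum is $+\infty$.
\item By trying to remove constraints one at a time, find a minimal family of these $y$ with the same minimum over $H([n])$. By Helly's theorem it has at most $D$ members. Stop if it is empty.
\item Subtract the least weight in this family from all its members. Stop if these least weights, summed over the iterations so far, exceed $\eta$.
\end{enumerate}
Each subtraction makes some weight zero, so the procedure terminates. It outputs the last recorded vertex. That vertex violates typical constraints of original weight at most $D\eta$, and hence lies in $\Gamma_\tau(s,(D+1)\eta)$.

The minima do not increase. If all of them exceeded $w\cdot c^*$, then $c^*$ would violate a member of every family found. It would then violate constraints of total original weight greater than $\eta$, which is impossible. This proves the claim about the procedure.

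Run the procedure for all $s\in\Omega_\tau$, and let $c_\tau(w)$ be the best output. For exact $\tau$, let $c_\tau(w)$ be an optimal vertex of $C_\tau$. In both cases, $w\cdot c_\tau(w)\le w\cdot c^*$ for all $c^*\in C_\tau$. The encoding length of $c_\tau(w)$ is polynomial in $d$ and $B$, whatever $w$ is.

We now apply Lemma~\ref{lem:ell}. Given $a=(a_\tau)_{\tau\in\mathcal T}$, let $w_\tau$ be $a_\tau$ minus the average of these vectors. Let $u_\tau$ be $c_\tau(w_\tau)$ minus the average of these points. With $c^*$ from Lemma~\ref{lem:exist},
\[
a\cdot u=\sum_\tau w_\tau\cdot c_\tau(w_\tau)\le\sum_\tau w_\tau\cdot c^*=0 .
\]
A vanishing convex combination of the vectors $u$ gives a single point that, for every $\tau$, is a convex combination of outputs $c_\tau(\cdot)$. Carath\'eodory's theorem reduces each combination to at most $D$ points.
\end{proof}

The next lemma extracts information from a defeat.

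\begin{lemma}\label{lem:predict}
Let $c$ be the point computed by Algorithm~\ref{alg:round}. For each large $\tau\in\mathcal T$, one can compute $2^{O(\ell^{13})}$ sets $U\subseteq[n]$, in time polynomial in $B$ and $2^{\ell^{13}}$, with the following property. If $S$ fits $\tau$ and defeats $c$, then one of them satisfies
\begin{equation}\label{eq:bias}
|S\cap U|-\sum_{j\in U}\pi_j\ge\frac v{4\kappa}.
\end{equation}
\end{lemma}
\begin{proof}
Let $i$ be the level of $\tau$, and put $\rho=2^{-i}$, $R=R_i(s)$ and $A=S\triangle T$.

\emph{A test.} For $z\subseteq R$, say that $(s,z)$ is \emph{accepted} if $|z|\le54\kappa$ and some point attached to $(\tau,s)$ lies outside $H(R\setminus(T\triangle z))$. All accepted pairs can be listed without knowing $S$.

We compare two experiments, both with a uniform seed. In the \emph{null} experiment, $z=(Y\triangle T)\cap R$, which contains each $j\in R$ independently with probability $p_j$. At most $D$ points are attached to a seed. So, for every seed, the acceptance probability is at most $\eta_1=D(D+1)\eta$.

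In the \emph{true} experiment, $z=A\cap R$. By Lemma~\ref{lem:deep}, $S$ defeats more than $J/(2D)\ge|\Omega|/(32D^3)$ of the $c_k$. For each such $k$, a point attached in iteration $k$ lies outside $H([n]\setminus S)$, and hence outside $H(R\setminus S)$. Different iterations use different seeds. By Lemma~\ref{lem:tail}, $|A\cap R|>54\kappa$ has probability at most $2^{3-t}$. The true acceptance probability is therefore at least $2\gamma-2^{3-t}$, where $\gamma=1/(64D^3)$.

\emph{Blocks.} Put $V_b=g^{-1}(b)$. Since $v\ge3tm$, Lemma~\ref{lem:tail} shows that all but a fraction $2m2^{3-t}$ of the choices of $g$ satisfy
\begin{equation}\label{eq:block}
|A\cap V_b|\le\frac{5v}m,\qquad\sum_{j\in V_b}p_j\le\frac{5v}m\quad\text{for all }b.
\end{equation}
Fix such a $g$ for which the true acceptance probability is at least $\gamma$.

Let $s_b=(\sigma_{1,b},\dots,\sigma_{L,b})$ and $z_b=z\cap V_b$. In both experiments, the pairs $(s_b,z_b)$ are independent over $b$. Define $P_b$ as the acceptance probability when the first $b$ pairs are prescribed and the rest follow the null experiment. Define $\bar P_b$ in the same way, except that $z_b$ also follows the null experiment.

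Put $r_b=P_b/\bar P_b$ and $\theta=1/t^2$. Here and below, a ratio with denominator zero is taken to be $1$. Let $\psi_b$ be the least positive multiple of $1/m$ that is at least $\min\{r_b^\theta,2\}$. Given the first $b-1$ pairs, let $\mu_b$ and $\mu_b^0$ be the means of $\psi_b$ in the true and null experiments. The null mean of $r_b$ is $1$, so concavity gives
\begin{equation}\label{eq:null}
\mu_b^0\le1+1/m .
\end{equation}

\emph{An informative outcome.} In the true experiment, both
\[
M=\prod_b\frac{\bar P_b}{P_{b-1}}\qquad\text{and}\qquad M'=\prod_b\frac{\psi_b}{\mu_b}
\]
have mean $1$. For $M$, this holds because $s_b$ has the same law in the two experiments. By \eqref{eq:level}, \eqref{eq:block} and Lemma~\ref{lem:tail}, all blocks satisfy
\begin{equation}\label{eq:light}
|z_b|\le4t,\qquad\sum_{j\in R\cap V_b}p_j\le4t,
\end{equation}
except with probability at most $2m2^{3-t}<\gamma/2$. By Markov's inequality, some accepted outcome of the true experiment satisfies \eqref{eq:light} and $M,M'\le4/\gamma$. Fix it.

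We have $p_j\ge1/n$ on $A$, and $1-p_j\ge4^{-p_j}$. So, given $s_b$, the null probability of $z_b$ is at least $(4n)^{-4t}$. It follows that all $P_b$ and $\bar P_b$ are positive, and that $r_b^\theta\le(4n)^{4/t}\le2$. Since $1=P_m=P_0M\prod_br_b$ and $P_0\le\eta_1$,
\[
\prod_b\mu_b\ge\frac\gamma4\Big(\frac{\gamma}{4\eta_1}\Big)^{\theta}\ge\frac\gamma4\,2^{t-1}\ge e^4 .
\]
Using $\mu_b-1\ge\ln\mu_b$ and \eqref{eq:null}, we obtain
\begin{equation}\label{eq:gain}
\sum_b(\mu_b-\mu_b^0)\ge3 .
\end{equation}

\emph{Linearization.} Keep the first $b-1$ pairs of the fixed outcome, and regard $\psi_b$ as a function of $(s_b,z_b)$. For $j\in V_b$, put
\[
\phi_j=\EE\big[\psi_b(s_b,\{j\})-\psi_b(s_b,\emptyset)\ \big|\ j\in R\big]\in[-2,2].
\]
Approximate $\psi_b(s_b,z_b)$ by
\[
\psi_b(s_b,\emptyset)+\sum_{j\in z_b}\big[\psi_b(s_b,\{j\})-\psi_b(s_b,\emptyset)\big].
\]
The error is at most $3|z_b|(|z_b|-1)$. By pairwise independence, \eqref{eq:level} and \eqref{eq:block}, its mean is at most $3(10\kappa/m)^2$ in either experiment. The total error in \eqref{eq:gain} is at most $600\kappa^2/m\le1$. Hence
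\[
\rho\sum_j\phi_j\big(1_A(j)-p_j\big)\ge2 .
\]
Change the sign of $\phi_j$ for $j\in T$. The inequality becomes $\sum_j\phi_j(1_S(j)-\pi_j)\ge2/\rho$. Since $\sum_j(1_S(j)-\pi_j)=0$, its left side equals
\[
\int_{-2}^2\ \sum_{j:\phi_j\ge x}\big(1_S(j)-\pi_j\big)\,dx .
\]
So some set $U=\{j:\phi_j\ge x\}$ has excess at least $1/(2\rho)\ge v/(4\kappa)$.

The vector $\phi$ depends on $S$ only through the fixed accepted pair $(s,z)$. We therefore compute $\phi$ for every accepted pair and output all the sets $\{j:\phi_j\ge x\}$. The numbers $P_b$ and $\bar P_b$ are rational sums over accepted pairs. The value $\psi_b$ is found by comparing $r_b$ with the numbers $(k/m)^{t^2}$. So the computation is exact and takes the stated time.
\end{proof}

\begin{lemma}\label{lem:entropy}
From a large profile $\tau$ and a set $U$, one can compute a list of profiles in time $2^{O(\ell^{13})}$ such that every $S$ that fits $\tau$ and satisfies \eqref{eq:bias} fits a listed profile of smaller rank.
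\end{lemma}
\begin{proof}
Put $\vartheta=1/(8\kappa)$. For $0<\pi_j<1$, round the odds $\pi_j/(1-\pi_j)$ down to a power of $1+\vartheta$. Classify these indices by their rounded odds and by membership in $U$. The indices with $\pi_j=0$ and with $\pi_j=1$ form two further classes. There are $O(\kappa\ell)$ classes. List all profiles on this partition, and let $h'$ be the entropy of the one that $S$ fits.

For a vector $\hat\pi\in[0,1]^n$, define
\[
\mathcal L(\hat\pi)=-\sum_{j\in S}\ln\hat\pi_j-\sum_{j\notin S}\ln(1-\hat\pi_j).
\]
Since $S$ fits $\tau$, we have $\mathcal L(\pi)=h$. By Gibbs' inequality, $h'\le\mathcal L(\hat\pi)$ for every $\hat\pi$ that is constant on the new classes.

Choose $\hat\pi$ to have the rounded odds, multiplied by $e^{\vartheta}$ on $U$, and keep the entries $0$ and $1$. The logarithm of the odds changes by $y_j=e_j+\vartheta1_U(j)$, where $e_j\in[-\vartheta,0]$ is constant on the old classes. Thus $|y_j|\le\vartheta$ and $\sum_je_j(1_S(j)-\pi_j)=0$. For $|y|\le1$,
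\[
\ln(1-\pi_j+\pi_je^y)\le\pi_jy+\pi_j(1-\pi_j)y^2 .
\]
Together with \eqref{eq:bias}, this gives
\[
h'-h\le-\sum_jy_j\big(1_S(j)-\pi_j\big)+\vartheta^2v\le-\frac v{64\kappa^2}.
\]
By \eqref{eq:prof}, $h'\le(1-1/(128\kappa^2\ell))h$. If the new profile is large, its rank is therefore smaller. Otherwise $S$ fits an exact profile on the list, which has rank $0$.
\end{proof}

Combining these lemmas gives the main result.

\begin{theorem}\label{thm:main}
Let $d,F,q\ge1$ and $n\ge(d+1)F+q$. Given points $x_e\in\mathbb Q^d$ of encoding length at most $B$, one for each $q$-element set $e\subseteq[n]$, a rational point of the safe kernel $\Psi$ can be computed deterministically in
\[
2^{O((q+\log n)^{25})}\,B^{O(1)}
\]
bit operations.
\end{theorem}
\begin{proof}
We claim the following for $\mathrm{Safe}_k(\mathcal T)$. If $S$ fits $\tau\in\mathcal T$ and defeats the returned point, then $S$ fits a profile in the list of $\tau$ whose rank is smaller by at least $2^k$.

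Let $k=0$. For large $\tau$, the claim follows from Lemmas~\ref{lem:predict} and~\ref{lem:entropy}. For exact $\tau$, the set $S$ defeats none of $c_1,\dots,c_J$. By Lemma~\ref{lem:deep}, it does not defeat $c$.

Let $k\ge1$. If $S$ defeats the Radon point, then it defeats the points of two calls $r<r'$. By induction, call $r$ lists a profile $\tau'$ that $S$ fits, with rank smaller by at least $2^{k-1}$. This profile belongs to $\mathcal T_{r'}$, so call $r'$ gives a second such decrease. This proves the claim.

Every set of size $F$ fits a starting profile. Ranks are nonnegative and less than $2^K$. Hence no set defeats the point returned by $\mathrm{Safe}_K$.

For the running time, let $\Lambda_k\ge1$ bound the length of one list at depth $k$. We can take $\Lambda_0=2^{O(\ell^{13})}$ and $\Lambda_{k+1}=(d+2)^2\Lambda_k^2$. Thus $\Lambda_k\le((d+2)^2\Lambda_0)^{2^k}$. Passing from $\mathrm{Safe}_{k+1}$ to $\mathrm{Safe}_k$ multiplies the number of profiles by at most $(d+2)\Lambda_k$. Since $2^K=O(\ell^{12})$, every call has $2^{O(\ell^{25})}$ profiles.

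Algorithm~\ref{alg:round} is called $(d+2)^K$ times, where $K=O(\log\ell)$. Each call takes time polynomial in the number of profiles, $B$ and $2^{\ell^{13}}$. Each of the $K$ layers of Radon points multiplies the encoding length by a polynomial in $d$, and $d<n$. The bound follows.
\end{proof}

\begin{corollary}
A centerpoint of $n\ge2$ rational points in $\mathbb R^d$, each of encoding length at most $B$, can be computed deterministically in time $2^{O(\log^{25}n)}B^{O(1)}$.
\end{corollary}
\begin{proof}
Take $q=1$ and $F=\lceil n/D\rceil-1$. If $F=0$, any input point will do. Otherwise take $c\in\Psi$. If a closed halfspace containing $c$ contained at most $F$ inputs, then $c$ would lie in the convex hull of the others, which is impossible.
\end{proof}

\begin{corollary}
Consider a synchronous complete network with reliable links and $N\ge\max\{3F+1,(d+1)F+1\}$ agents, at most $F$ of which are Byzantine. For rational inputs of known encoding length at most $B$, a deterministic protocol reaches exact agreement on a point in the convex hull of the benign inputs. It uses polynomial communication and $2^{O(\log^{25}N)}B^{O(1)}$ local computation.
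\end{corollary}
\begin{proof}
We follow \cite{vg}. For $N>3F$, deterministic Byzantine broadcast has polynomial cost \cite{gm}. Broadcasting all inputs gives the benign agents a common list that contains their true inputs. They replace malformed entries by $0$ and apply Theorem~\ref{thm:main}.
\end{proof}

The bound on $N$ in this corollary is necessary regardless of computation \cite{vg}.

\section{Resilient consensus and distributed optimization}

\subsection{Algorithm design}
Algorithm~\ref{alg:cons} is a finite-precision form of the auxiliary point method of \cite{yan}, with the holding policy of \cite{chen}. Fix an integer $b_0\ge1$, and put $b_k=b_0+\lceil2\log_2(k+1)\rceil$. Each agent stores one vector per in-neighbor. Initially, all of these equal its own state rounded to $b_0$ binary places.

\begin{algorithm}[ht]
\caption{Step $k$ of a benign agent $i$}\label{alg:cons}
\begin{algorithmic}[1]
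\STATE Send $x_i(k)$, rounded to $b_k$ binary places.
\STATE Store each received vector that has this format and entries of modulus at most $2^{b_0}$. For the other in-neighbors, keep the stored vector.
\STATE For each coordinate, take the $DF+1$ stored vectors with the smallest entries and the $DF+1$ with the largest. Apply Theorem~\ref{thm:main} with $q=1$ to both collections.
\STATE Let $\tilde x_i(k)$ be the average of these $2d$ points, and apply $u_i(k)=\frac12(\tilde x_i(k)-x_i(k))$.
\end{algorithmic}
\end{algorithm}

\subsection{Performance analysis}
The convergence argument below adapts those of \cite{leblanc,yan}. What is new is the bound on the computation.

\begin{theorem}\label{thm:cons}
Let $F\ge1$, let the digraph be $((d+1)F+1)$-robust, and let Assumptions~\ref{as:dist}--\ref{as:dos} hold. Put
\[
\delta=\sum_k\max_{i\in\mathcal B}\|\varepsilon_i(k)\|+(\Delta+2)\sqrt d\,2^{-b_0},
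\]
and suppose that $2^{b_0}\ge\max_{i\in\mathcal B}\|x_i(0)\|+\delta+1$. Then Algorithm~\ref{alg:cons} achieves consensus and $\delta$-validity. Each auxiliary point is computed deterministically in time $2^{O(\log^{25}(2dF))}(Nb_k)^{O(1)}$.
\end{theorem}
\begin{proof}
The time bound follows from Theorem~\ref{thm:main}. Let $\Xi_k$ be the convex hull of the benign states at times $(k-\Delta)_+,\dots,k$. Put
\[
\zeta_k=\frac{\sqrt d\,2^{-b_0}}{((k-\Delta)_++1)^2},\qquad e_k=\zeta_k+\max_{i\in\mathcal B}\|\varepsilon_i(k)\| .
\]
Then $\sum_ke_k\le\delta$. Suppose that no benign message has been rejected up to time $k$. Every vector stored for a benign in-neighbor is then within $\zeta_k$ of $\Xi_k$. By Assumption~\ref{as:local}, so is every safe kernel point. Hence $x_i(k+1)$ is within $e_k$ of $\Xi_k$. By induction, $\delta$-validity holds and no benign message is rejected.

Fix a coordinate, and let $M_k$ and $m_k$ be its maximum and minimum on $\Xi_k$. These sequences are bounded, with $M_{k+1}\le M_k+e_k$ and $m_{k+1}\ge m_k-e_k$. They therefore have limits $M_\infty$ and $m_\infty$. Suppose that $M_\infty>m_\infty$. Define
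\[
\epsilon_0=\tfrac12(M_\infty-m_\infty),\qquad\epsilon_{r+1}=\frac{\epsilon_r}{4d}-2\epsilon,
\]
where $\epsilon>0$ is so small that $\epsilon_r>2\epsilon$ for $r\le(N+1)(\Delta+1)$. Choose $k_0$ so that $|M_k-M_\infty|$, $|m_k-m_\infty|$ and $e_k$ are at most $\epsilon$ for $k\ge k_0$.

Let $U_r$ be the set of benign agents whose coordinate at time $k_0+r$ exceeds $M_\infty-\epsilon_r$. Let $L_r$ be the set of those whose coordinate is below $m_\infty+\epsilon_r$. These sets are disjoint. Neither gains members as $r$ grows, because each agent gives weight $1/2$ to its own state.

Suppose that both are nonempty. By robustness, one of them, say $U_r$, contains an agent with at least $dF+1$ benign in-neighbors outside it. At time $k=k_0+r+\Delta$, the vectors stored for these neighbors were sent at time $k_0+r$ or later. Their coordinates are thus at most $M_\infty-\epsilon_{r+\Delta}+\zeta_k$. The same bound holds for the safe kernel point of the $DF+1$ smallest vectors. This point has weight $1/(4d)$ in the update, so the agent is not in $U_{r+\Delta+1}$. The case of $L_r$ is symmetric.

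After $N(\Delta+1)$ steps, one of the two sets is therefore empty, and it stays empty for $\Delta$ further steps. Then $M_k\le M_\infty-2\epsilon$ or $m_k\ge m_\infty+2\epsilon$ for some $k\ge k_0$, a contradiction. So $M_\infty=m_\infty$ in every coordinate.
\end{proof}

For optimization, let $f$ be the sum of the convex costs of the benign agents, with minimum value $f^*$. Suppose that each benign agent has at least $(d+1)F+q$ in-neighbors and collects a description of the cost of that many of them. If $\Delta$ is known, it can do so in $\Delta$ steps, replacing missing reports by a default. For each group $e$ of $q$ of these neighbors, it computes an estimate $x_e$ of encoding length at most $B$, such as an approximate minimizer of the sum of their reported costs. The following is a form of approximate redundancy, related to that of \cite{lgv}.

\begin{assumption}\label{as:red}
$f(x_e)\le f^*+\omega$ for every group $e$ that consists of benign agents.
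\end{assumption}

\begin{corollary}
In this setting, let each benign agent start Algorithm~\ref{alg:cons} from the point that Theorem~\ref{thm:main} computes from its estimates. Under Assumption~\ref{as:red} and the hypotheses of Theorem~\ref{thm:cons}, the benign states converge to a common point within distance $\delta$ of $\{x:f(x)\le f^*+\omega\}$.
\end{corollary}
\begin{proof}
This set is convex and contains the estimates of all benign groups. It therefore contains every benign initial state, and Theorem~\ref{thm:cons} applies.
\end{proof}

\section{Examples}\label{sec:ex}

The constants in Theorem~\ref{thm:main} are too large for a meaningful simulation. We give instead two examples that can be checked by hand.

\subsection{The threshold cannot be lowered}
Let $n=DF+q-1$. Choose disjoint sets $S_1,\dots,S_D$ of size $F$, and the vertices $y_1,\dots,y_D$ of a simplex in $\mathbb R^d$. Every $q$-element set $e$ meets some $S_a$. Put $x_e=y_a$ for the least such $a$. Then $H([n]\setminus S_a)$ lies in the facet opposite $y_a$. These facets have no common point, so $\Psi$ is empty.

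\subsection{Groups do not reduce to a Tverberg partition}
For $q=1$, one can certify a safe kernel point by $F+1$ disjoint index sets whose hulls all contain it. For general $q$, each of these sets would need at least $q$ indices. If $q>D$, then $n=DF+q<(F+1)q$, so no such certificate exists.

One could instead use only the estimates of disjoint groups and apply an algorithm for $q=1$. This requires $q(DF+1)$ agents. For $d=2$, $F=10$ and $q=4$, that is $124$ agents, whereas Theorem~\ref{thm:main} requires $34$.

\section{Conclusion}

A safe kernel point can be computed deterministically at the optimal threshold $(d+1)F+1$ in quasi-polynomial time. The same holds at the threshold $(d+1)F+q$ for estimates from groups of polylogarithmic size $q$. This removes the exponential cost from deterministic safe-kernel consensus, including under bounded DoS outages and summable disturbances. We have not tried to optimize the exponent. Whether a deterministic polynomial-time algorithm exists remains open, and our method does not produce a Tverberg partition.

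\end{document}
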